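\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Prob}{{\bf P}}
\newcommand{\E}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Inf}{\mathcal{I}_\delta}
\newcommand{\QED}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title{A SUM-Shrinkage Scheme with Logarithmic Excess Delay for Any Number of Data Streams and Any Onset Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An event changes the distributions of some of $K$ independent data streams and reaches each of them after its own unknown lag. Liu, Zhang and Mei proved that sums of thresholded local CUSUM statistics are first-order optimal when $K$ is fixed and the lags are small compared with $\log\gamma$, where $\gamma$ is the required average run length to false alarm. We remove both restrictions and obtain second-order accuracy. For each pattern of lags, let $D^*$ be the smallest delay available to a centralized oracle that knows the pattern up to a relabeling of identical sensors. We construct one scheme whose delay is at most $D^*+C\log(2dD^*/\eta)$ for all patterns at once. Here $d$ is the number of sensor classes, $\eta$ bounds the pre-change transmission rate, and $C$ depends only on the Hellinger separation of the local densities. The bound is non-asymptotic, needs no moment assumption, and holds for all $K$ and all $\gamma\ge\max\{3,(\log K)^3\}$. We also determine $D^*$ to the same accuracy, and prove that no procedure can reduce the order of the logarithmic term.
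\end{abstract}

\section{Introduction}

An outbreak or a fault seldom reaches all the sensors of a large network, and it seldom reaches those it affects at the same moment. A monitoring scheme must therefore accumulate evidence from an unknown set of data streams, each beginning at an unknown time, while keeping its average run length to false alarm above a prescribed level $\gamma$. For one stream with known distributions, the problem is solved by the CUSUM procedure (Page \cite{page}, Lorden \cite{lorden71}, Moustakides \cite{moustakides}). For a recent survey of the multi-stream problem, see Halme and Koivunen \cite{halme}.

Our starting point is Liu, Zhang and Mei \cite{lzm}, which extends the SUM scheme of Mei \cite{mei}. In their SUM-shrinkage schemes a sensor reports its CUSUM statistic only when it is large, and a fusion center adds up the reports. Their main result (Theorem 3.2 and Corollary 3.1 there) is that the detection delay is $(1+o(1))(\log\gamma)/J$, which is optimal, where $J$ is the total Kullback--Leibler information of the affected streams. It assumes that the number $K$ of streams is fixed, that all finite lags are $o(\log\gamma)$, and that the log-likelihood ratios have finite second moments. For growing $K$, they leave open whether $(\log\gamma)/J$ is still the right benchmark, and whether efficiency survives when fewer than a fraction $1/e$ of the sensors may transmit.

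Related work falls into three groups. First, for fixed $K$ and simultaneous changes, Fellouris and Sokolov \cite{fs} showed that centralized mixture and generalized likelihood ratio rules have bounded excess delay. Second, for $K\to\infty$, Zhang and Mei \cite{zm} analyzed the thresholded CUSUM schemes further, and Chan \cite{chan} determined the optimal delay for simultaneous normal mean shifts when $\log\gamma$ and the affected fraction are powers of $K$. Chan modified the mixture rule of Xie and Siegmund \cite{xs} and found three domains: in the first the delay tends to one, in the second he obtained it to first order, and in the third he obtained its polynomial exponent. See Chen, Wang and Samworth \cite{cws}, Huang \cite{huang}, and Gong, Kipnis and Xie \cite{gkx} for other results on sparse simultaneous changes. Third, Hadjiliadis, Zhang and Poor \cite{hzp} allowed arbitrary lags for fixed $K$, but took the worst case over the lags, so that their criterion does not reward the pooling of evidence. To our knowledge, no earlier result gives the optimal delay for each individual pattern of lags uniformly in $K$.

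This article provides such a result, in the form of an oracle inequality. For every pattern of lags, the delay of our scheme exceeds that of an oracle tuned to the pattern by at most a constant times the \emph{logarithm of the oracle's delay}. When the number of sensor classes and the transmission rate are fixed, the constant does not depend on $K$, on $\gamma$, on the number of affected streams, or on the lags. There is no division into sparse and dense regimes, and the local distributions are arbitrary. We also prove that an excess of this order is unavoidable, already for three streams.

Several ingredients have antecedents. The censoring rule and the SUM-shrinkage form come from \cite{lzm}. The transformation $\log(1+e^x)$ is a form of the mixture score of \cite{xs}. Placing mixture weights at the limit of detectability is an idea of Chan \cite{chan}, who also used square roots of likelihood ratios in a CUSUM score. Competing with an oracle that knows the parameters up to order is traditional in compound decision theory; see Hannan and Robbins \cite{hr} and Han and Niles-Weed \cite{hnw}. Our lower bound refines the choice of change-point in Lai \cite{lai}, and uses a weighted relative of the truncated second moment method of Ingster \cite{ingster}. The two steps that yield the logarithmic remainder are a dimension-free bound on a permutation likelihood ratio (Lemma \ref{lem:perm}) and a pathwise comparison showing that logarithmically many extra observations pay for all adaptation (Lemma \ref{lem:amp} and its application).

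Section 2 formulates the problem and defines the scheme. Section 3 states the lower bound, the upper bound and the oracle inequality. Section 4 treats two examples: one gives the optimal delay in closed form, and the other shows that the logarithmic term is necessary. Section 5 contains the proofs of the theorems.

\section{The Proposed Methodology}

\subsection{Problem Formulation}

Sensor $k\in\{1,\ldots,K\}$ observes $X_{k,1},X_{k,2},\ldots$, and all observations are independent. The sensors are partitioned into $d$ classes $\mathcal K_1,\ldots,\mathcal K_d$ of sizes $K_1,\ldots,K_d$. A sensor of class $c$ has known pre-change density $f_c$ and known post-change density $g_c$. A homogeneous network has $d=1$, and the nonhomogeneous network of \cite{lzm} is covered by $d=K$. Whenever $k$ and $c$ appear together, $c$ is the class of $k$. Our standing assumption is that $g_c$ is absolutely continuous with respect to $f_c$ and that, for some $\kappa\in(0,1]$,
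\begin{equation}\label{eq:kappa}
\int\sqrt{f_c\,g_c}\ \le e^{-\kappa},\qquad c=1,\ldots,d.
\end{equation}
Such a $\kappa$ exists as soon as $f_c$ and $g_c$ define different laws for each $c$. Throughout, $\gamma\ge3$.

The event occurs at an unknown time $\nu\ge1$, and stream $k$ switches from $f_c$ to $g_c$ at time $\nu+\delta_k$. The vector of lags is an arbitrary element of
\[
\Delta=\big\{\delta\in(\{0,1,2,\ldots\}\cup\{\infty\})^K:\ \min_k\delta_k=0\big\},
\]
where $\delta_k=\infty$ marks an unaffected stream. Write $\Prob^{(\nu)}_\delta$ for the resulting law, $\Prob_\delta$ for $\Prob^{(1)}_\delta$, and $\Prob^{(\infty)}$ for the law with no change. Let $\mathcal F_t$ be generated by all observations up to time $t$. As in \cite{lzm}, a stopping time $T\ge1$ must satisfy
\begin{equation}\label{eq:arl}
\E^{(\infty)}(T)\ge\gamma,
\end{equation}
and is judged by Lorden's worst-case delay
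\[
\overline\E_\delta(T)=\sup_{\nu\ge1}\ \mathop{\rm ess\,sup}\ \E^{(\nu)}_\delta\big((T-\nu+1)^+\,\big|\,\mathcal F_{\nu-1}\big).
\]

Let $\Pi$ be the group of permutations of the sensors that preserve each class, and put $(\pi\delta)_k=\delta_{\pi(k)}$. Our benchmark is
\begin{equation}\label{eq:oracle}
D^*_\delta=\inf\Big\{\max_{\pi\in\Pi}\overline\E_{\pi\delta}(T):\ T\mbox{ satisfies (\ref{eq:arl})}\Big\}\ \ge1 .
\end{equation}
The competitor $T$ in (\ref{eq:oracle}) sees all the raw data and is chosen separately for each $\delta$. It knows how many sensors of each class change at each lag, and lacks only their labels. When $d=K$ it knows $\delta$ completely.

We write $\ell_{k,t}=\log(g_c/f_c)(X_{k,t})\in[-\infty,\infty)$ and
\[
Z_k(m,n]=\sum_{m<t\le n}\ell_{k,t},\qquad \Lambda_k(m,n]=\exp Z_k(m,n],
\]
so that $\Lambda_k(m,n]=1$ when $m\ge n$. The local CUSUM statistic and its discounted versions start from $0$ and obey
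\[
W_{k,t}=(W_{k,t-1}+\ell_{k,t})^+,\qquad W^{(u)}_{k,t}=(W^{(u)}_{k,t-1}+\ell_{k,t}-1/u)^+ .
\]

\subsection{The Scheme}

Fix a transmission rate $\eta\in(0,1]$ and put $b=\log(1/\eta)$. The scheme runs a small bank of SUM-shrinkage statistics, indexed by a time scale $u$ and by a guess $\tau$ at the effective number of informative streams.

By a power of two we mean one of $1,2,4,\ldots$. Let $w_0$ be the smallest power of two that is at least $(\log K)/(2\kappa)$, and let $H$ be the smallest that is at least $\kappa^{-1}\log(16\gamma K)$. The index sets are
\[
\mathcal U=\{1,\ldots,w_0\}\cup\{\mbox{powers of two}\le H\},\qquad \mathcal T=\{\mbox{powers of two}<2K\}.
\]
For every integer $n\ge1$ let
\begin{equation}\label{eq:r}
r_n=r_1+q\lceil\log_2n\rceil,\qquad r_1=\Big\lceil\frac{180+\log(d/\eta)}{\kappa}\Big\rceil,\qquad q=\Big\lceil\frac{80}\kappa\Big\rceil .
\end{equation}
The function $\psi(x)=x^2/(1+x)$ is increasing and convex on $[0,\infty)$, with $\psi(0)=0$. Define the weights
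\begin{equation}\label{eq:theta}
\theta_{c,j}(\tau)=\max\big\{\theta\in[0,1]:\ K_c\,\E^{(\infty)}\psi\big(\theta\Lambda_k(0,j]\big)\le\tau\big\}.
\end{equation}

Given $(u,\tau)\in\mathcal U\times\mathcal T$, write $w=\min(u,w_0)$ and $r=r_u$. At a time $t\ge w+r$, sensor $k$ has the quantities
\begin{align*}
B_k&=\Lambda_k(t-r,t]^{1/2}, &
U_k&=\frac1{dw}\sum_{j=1}^w\theta_{c,j}(\tau)\,\Lambda_k(t-r-j,\,t-r],\\
M_k&=\max_{0\le j\le w+r}Z_k(t-j,t], &
R_k&=\frac{\tau}{2dK_cu}\exp\big(W^{(u)}_{k,t-r}\big).
\end{align*}
Its local statistic is
\begin{equation}\label{eq:V}
V_k=V_k'+B_kR_k\one\{W_{k,t}\ge b\},\qquad\mbox{where } V'_k=B_kU_k\one\{M_k\ge b\}.
\end{equation}
The constant $\mu_k=\E^{(\infty)}V'_k$ depends only on $(c,u,\tau)$. The global statistics and the stopping time are
\begin{align}
G_t(u,\tau)&=\sum_{k=1}^K\big\{\log(1+V_k)-\mu_k\big\}-2\tau-2\log(u+1),\label{eq:G}\\
N&=\inf\Big\{t\ge1:\ \max_{(u,\tau)\in\mathcal U\times\mathcal T}G_t(u,\tau)\ge\log\gamma\Big\},\label{eq:N}
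\end{align}
with $G_t(u,\tau)=-\infty$ for $t<w+r$.

\subsection{Interpretation and Implementation}

Up to centering, (\ref{eq:G}) is the sum of the local statistics $\log V_k$ after the smooth soft-thresholding $x\mapsto\log(1+e^x)$. The term $U_k$ looks for recent onsets. By (\ref{eq:theta}), each possible onset receives the largest weight at which the noise from a whole class stays of order $\tau$. The term $R_k$ covers all older onsets recursively. The factor $B_k$ counts the latest $r$ observations at half weight. Before the change its second moment is one, so it adds little noise. After the change it is exponentially large in $r$, and this gain pays for the unknown lags, the unknown sparsity and the censoring.

Since $M_k\le W_{k,t}$, all the statistics $V_k$ vanish when $W_{k,t}<b$. Sensor $k$ therefore transmits only when $W_{k,t}\ge b$, which is the censoring rule of \cite{lzm}. It stores its latest $w_0+r_H$ log-likelihood ratios and $|\mathcal U|+1$ CUSUM registers. For fixed $\kappa$ this is
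\[
O\big(1+\log K+\log\log\gamma+\log(1/\eta)\big)
\]
numbers. They determine all of the sensor's $V_k$, at a cost at most cubic in their count. A message thus consists of logarithmically many numbers, where \cite{lzm} needs one. The constants in (\ref{eq:r}) were chosen for the proof and have not been optimized. The false alarm and transmission guarantees below hold for any choice of the $r_u$.

\section{Optimality Theory}

The optimal delay is governed by one explicit process. For $\delta\in\Delta$ and $n\ge0$, let $A_n=\{k:\delta_k<n\}$ be the set of streams that have changed by time $n$ when $\nu=1$. Define
\begin{equation}\label{eq:Phi}
Y_{k,n}=\frac e{K_c}\sum_{l\in A_n\cap\mathcal K_c}\Lambda_k(\delta_l,n],\qquad
\Phi_n=\sum_{k\in A_n}\log(1+Y_{k,n}),
\end{equation}
and
\begin{equation}\label{eq:I}
\Inf=\sum_{n=0}^\infty\Prob_\delta(\Phi_n<\log\gamma)\ \ge1 .
\end{equation}
The variable $Y_{k,n}$ involves the data of stream $k$ only, so $\Phi_n$ is a sum of independent terms. Our first theorem is an information bound for all monitoring schemes.

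\begin{theorem}\label{thm:lower}
There is a constant $C$, depending only on $\kappa$, such that for all $K$, all $\gamma\ge\max\{3,(\log K)^3\}$ and all $\delta\in\Delta$,
\[
D^*_\delta\ge\Inf-C\log(2\Inf).
\]
\end{theorem}

The second theorem shows that the scheme $N$, which does not depend on $\delta$, attains this bound. Both theorems are proved in Section 5.

\begin{theorem}\label{thm:upper}
For all $K$, $\gamma\ge3$ and $\eta\in(0,1]$, the scheme $N$ in (\ref{eq:N}) has the following properties.
\begin{description}
\item[(i)] It satisfies (\ref{eq:arl}). Under $\Prob^{(\infty)}$, each sensor transmits at each time with probability at most $\eta$.
\item[(ii)] There is a constant $C$, depending only on $\kappa$, such that for all $\delta\in\Delta$,
\[
\overline\E_\delta(N)\le\Inf+C\log(2d\,\Inf/\eta).
\]
\end{description}
\end{theorem}

Together they give the main result of the article.

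\begin{corollary}\label{cor:main}
There is a constant $C$, depending only on $\kappa$, such that for all $K$, all $\gamma\ge\max\{3,(\log K)^3\}$, all $\eta\in(0,1]$ and all $\delta\in\Delta$,
\begin{equation}\label{eq:main}
D^*_\delta\ \le\ \overline\E_\delta(N)\ \le\ D^*_\delta+C\log\frac{2d\,D^*_\delta}{\eta}.
\end{equation}
In particular, $\overline\E_\delta(N)/D^*_\delta\to1$ along every sequence of such problems in which $\kappa$ is fixed and $D^*_\delta/\log(2d/\eta)\to\infty$.
\end{corollary}

\noindent{\bf Proof:} The scheme $N$ satisfies (\ref{eq:arl}) and is invariant under $\Pi$, which gives the first inequality. Theorem \ref{thm:lower} implies $\Inf\le2D^*_\delta+C$, and hence $\Inf\le D^*_\delta+C\log(2D^*_\delta)$ with a new $C$. Substitute both bounds into Theorem \ref{thm:upper}(ii). \QED

We make three comments. First, (\ref{eq:main}) dispenses with all three hypotheses of the optimality result in \cite{lzm}: fixed $K$, small lags and finite second moments. Any fixed transmission rate, including rates below $1/e$, adds only a constant to the delay bound, however large $K$ is.

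Second, the proof of Theorem \ref{thm:lower} bounds a conditional mean given $T\ge\nu$. The same results therefore hold for the criterion $\sup_\nu\E^{(\nu)}_\delta(T-\nu+1\mid T\ge\nu)$ of Pollak \cite{pollak}, which is the one used in \cite{chan}.

Third, the strength of (\ref{eq:main}) is its uniformity, and on some subfamilies of problems smaller remainders are known. For fixed $K$ and simultaneous changes, the centralized rules of \cite{fs} have bounded excess delay. Theorem \ref{thm:necessary} below shows that this cannot persist under unknown lags. For fixed $K$ and small lags, the bound of \cite{lzm} grows like the square root of the censoring level, whereas ours is linear in it.

\section{Two Examples}

In this section only, we add the moment condition of \cite{lzm}:
\begin{equation}\label{eq:moment}
\int\Big(\log\frac{g_c}{f_c}\Big)^2g_c\le\sigma^2,\qquad c=1,\ldots,d.
\end{equation}
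Let $I_k=\int g_c\log(g_c/f_c)$. Jensen's inequality gives $2\kappa\le I_k\le\sigma$.

\subsection{A First Example: The Optimal Delay in Closed Form}

Let $A=\{k:\delta_k<\infty\}$ and $J=\sum_{k\in A}I_k$. For $k\in A$ put $\beta_k=\log(K_c/|A\cap\mathcal K_c|)$, and let
\begin{equation}\label{eq:nstar}
n^*_\delta=\frac1J\Big\{\log\gamma+\sum_{k\in A}(I_k\delta_k+\beta_k)\Big\}.
\end{equation}
The next theorem applies when every affected stream has time to stand out from its class before the alarm.

\begin{theorem}\label{thm:explicit}
Assume (\ref{eq:moment}), and suppose that for some $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:cond}
\delta_k+\beta_k/I_k\le(1-\varepsilon)n^*_\delta\qquad\mbox{for all }k\in A.
\end{equation}
Then $n^*_\delta-C\le\Inf\le n^*_\delta+C\log(2+n^*_\delta)$, where $C$ depends only on $(\kappa,\sigma,\varepsilon)$. Consequently, if $\gamma\ge(\log K)^3$, both $D^*_\delta$ and $\overline\E_\delta(N)$ equal $n^*_\delta+O\big(\log\{d(2+n^*_\delta)/\eta\}\big)$, with a constant of the same kind.
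\end{theorem}

For fixed $K$ and $\eta$, the delay is therefore $(\log\gamma+\sum_{k\in A}I_k\delta_k)/J+O(\log\log\gamma)$. This identifies the term $O(\max\delta_k)$ of \cite{lzm} and allows lags of order $\log\gamma$. In a homogeneous network with information number $I$ and $s$ affected streams, the formula reads
\[
D^*_\delta=\frac{\log\gamma}{sI}+\frac{\log(K/s)}{I}+\frac1s\sum_{k\in A}\delta_k+O\big(\log(2+n^*_\delta)\big),
\]
uniformly in $K$ and $s$ subject to (\ref{eq:cond}). Thus the bound $(\log\gamma)/J$ is not sharp, even to first order, when the change is simultaneous and $(\log\gamma)/s\asymp\log(K/s)\to\infty$. When $\log\gamma$ and $(\log\gamma)/s$ are positive powers of $K$, as in the third domain of \cite{chan}, the formula gives the delay for a simultaneous change to within $O(\log K)$.

\subsection{A Second Example: The Price of Unknown Lags}

\begin{theorem}\label{thm:necessary}
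Consider a homogeneous network with $K\ge3$ fixed, assume (\ref{eq:moment}), and write $I=I_k$. There is a constant $C$ such that the following holds for all large $\gamma$. For every $T$ satisfying (\ref{eq:arl}) there is $\delta\in\Delta$ with $D^*_\delta\le C\log\gamma$ and
\[
\overline\E_\delta(T)\ge D^*_\delta+\frac{K-2}{KI}\log\log\gamma-C .
\]
\end{theorem}

Hence the term $\log D^*_\delta$ in (\ref{eq:main}) cannot be replaced by $o(\log D^*_\delta)$, even for a centralized procedure with unlimited computation.

The other two parameters in (\ref{eq:main}) are also needed. Take $K=\lfloor\gamma\rfloor$ identical sensors, one of which is affected. By Theorem \ref{thm:explicit} with $d=1$, every scheme has delay at least $(\log\gamma+\log K)/I-O(\log\log\gamma)$ for some position of that sensor. If each sensor is instead declared a class of its own, the oracle runs one CUSUM and has delay at most $(\log\gamma)/I+O(1)$. The gap is of order $\log d$. Next, suppose that $\ell_{k,t}\le\ell_{\max}<\infty$. A rule that alarms only after hearing from a sensor with $W_{k,t}\ge\log(1/\eta)$ needs at least $\log(1/\eta)/\ell_{\max}$ steps. In contrast, $D^*_\delta$ is bounded when all $K=\lceil\log\gamma\rceil$ identical sensors change at once.

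\section{Proofs of the Theorems}

The constant $C$ may change from line to line and has the dependence stated in the theorem being proved. For a block of $j$ observations from one stream, with likelihood ratio $\Lambda$,
\begin{equation}\label{eq:basic}
\E\Lambda=1\ \mbox{ before the change},\qquad \E\Lambda^{-1/2}\le e^{-\kappa j}\ \mbox{ after it}.
\end{equation}
By the maximal inequality for nonnegative supermartingales, the supremum of the partial sums of pre-change $\ell$'s reaches $x\ge0$ with probability at most $e^{-x}$. The same holds for the partial sums of post-change $-\ell$'s.

If $\delta_k=0$ and $t\ge1$, then $\Phi_t\ge\log(\Lambda_k(0,t]/K)$. So (\ref{eq:basic}) and Markov's inequality give
\begin{equation}\label{eq:tail}
\Prob_\delta(\Phi_t<\log\gamma)\le(\gamma K)^{1/2}e^{-\kappa t}\le\tfrac14e^{-\kappa t/2}\qquad(t\ge H).
\end{equation}
For a random integer $M\ge0$, Jensen's inequality gives
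\begin{equation}\label{eq:dyadic}
\sum_{i\ge0}\Prob(M>2^i)\le1+\log_2(1+\E M).
\end{equation}

We begin with three lemmas. The first selects a change-point that is unfavorable at all horizons simultaneously.

\begin{lemma}\label{lem:nu}
If $T$ satisfies (\ref{eq:arl}), there is $\nu$ with $\Prob^{(\infty)}(T\ge\nu)>0$ and $\Prob^{(\infty)}(T<\nu+n\mid T\ge\nu)\le n/\gamma$ for all $n\ge1$.
\end{lemma}

\noindent{\bf Proof:} Let $p_\nu=\Prob^{(\infty)}(T\ge\nu)$. If the claim fails, each $\nu$ with $p_\nu>0$ has an $n\ge1$ for which
\[
p_\nu-p_{\nu+n}>np_\nu/\gamma\ge(p_\nu+\cdots+p_{\nu+n-1})/\gamma .
\]
Start at $\nu=1$, move from $\nu$ to $\nu+n$ as long as $p_\nu>0$, and add these inequalities. The result is $1>\E^{(\infty)}(T)/\gamma$, contrary to (\ref{eq:arl}). \QED

The second lemma controls the likelihood ratio of the permutation mixture,
\[
L_n=\frac1{|\Pi|}\sum_{\pi\in\Pi}\prod_{k=1}^K\Lambda_k(\delta_{\pi(k)},n].
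\]

\begin{lemma}\label{lem:perm}
For all $\delta\in\Delta$ and $n\ge1$, we have $\E_\delta\big(L_ne^{-\Phi_n}\big)\le1$.
\end{lemma}

\noindent{\bf Proof:} The expectation factorizes over the classes, so consider one class and write $K$ for its size. Let $S$ be its intersection with $A_n$, and put $s=|S|$ and $p=s/K$. For $k\notin S$ the data up to time $n$ are pre-change, so the corresponding factor has mean one. The expectation therefore equals the average over $\pi$ of $\prod_{k\in S}m_{k,\pi(k)}$, where
\[
m_{k,l}=\E_\delta\frac{\Lambda_k(\delta_l,n]}{1+Y_{k,n}}\ge0 .
\]
The restriction of $\pi$ to $S$ is a uniform injection. Enlarging the sum over injections to a sum over all maps bounds the average by
\begin{equation}\label{eq:inj}
\prod_{i=0}^{s-1}\Big(1-\frac iK\Big)^{-1}\ \prod_{k\in S}\Big(\frac1K\sum_{l}m_{k,l}\Big).
\end{equation}
The first product is at most $e^{sp}$, because
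\[
\sum_{i=0}^{s-1}\log\Big(1-\frac iK\Big)\ge K\int_0^p\log(1-x)\,dx=-K\{(1-p)\log(1-p)+p\}\ge-Kp^2 .
\]
By (\ref{eq:Phi}),
\[
\frac1K\sum_lm_{k,l}=\E_\delta\frac{1-p+Y_{k,n}/e}{1+Y_{k,n}}\le\max(1-p,\,e^{-1})\le e^{-p}.
\]
So the second product in (\ref{eq:inj}) is at most $e^{-sp}$. \QED

The third lemma measures the benefit of extra observations. For a fixed $n$, abbreviate
\[
Y_k=Y_{k,n},\qquad v_k=\frac{Y_k}{1+Y_k},\qquad v=\sum_{k\in A_n}v_k .
\]
The weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\frac{1+xY_k}{1+Y_k}=1-v_k+v_kx\ge x^{v_k}\qquad(x>0).
\end{equation}
Moreover $v\ge1-\prod_{k\in A_n}(1-v_k)=1-e^{-\Phi_n}$, so that
\begin{equation}\label{eq:vhalf}
\Phi_n\ge1\quad\Longrightarrow\quad v\ge1/2 .
\end{equation}

\begin{lemma}\label{lem:amp}
For $k\in A_n$, let $V_k\ge0$ and $\zeta_k>0$ be random variables, the $\zeta_k$ being independent of each other and of $(Y_k)_{k\in A_n}$. Suppose that $(1+Y_k)/(1+V_k)\le\zeta_k^{v_k}$ and $\E\zeta_k^{1/2}\le e^{-a/2}$ for all $k\in A_n$. Then for each $\lambda\ge0$, with probability at least $1-e^{-\lambda}$,
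\[
\sum_{k\in A_n}\log(1+V_k)\ge\Phi_n+av-2\lambda .
\]
\end{lemma}

\noindent{\bf Proof:} Condition on the $Y_k$. Since $0\le v_k\le1$, Jensen's inequality shows that $\prod_k(e^a\zeta_k)^{v_k/2}$ has conditional mean at most one. Hence $av+\sum_kv_k\log\zeta_k\le2\lambda$ with probability at least $1-e^{-\lambda}$. By hypothesis, $\Phi_n-\sum_k\log(1+V_k)\le\sum_kv_k\log\zeta_k$. \QED

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
Let $T$ satisfy (\ref{eq:arl}). Take $\nu$ from Lemma \ref{lem:nu}, put $\tilde T=T-\nu+1$, and renumber time so that $\nu$ becomes $1$. Let $\Prob'=\Prob^{(\infty)}(\cdot\mid T\ge\nu)$, and let ${\bf Q}$ be the average over $\pi\in\Pi$ of $\Prob^{(\nu)}_{\pi\delta}(\cdot\mid T\ge\nu)$. Then
\[
D:=\E_{\bf Q}\tilde T\le\max_\pi\overline\E_{\pi\delta}(T).
\]
The conditioning involves earlier data only, so $L_n$ is the density of ${\bf Q}$ with respect to $\Prob'$ on the data up to time $n$. By symmetry, $L_n$ has the same law under ${\bf Q}$ as under $\Prob_\delta$.

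For $n\ge1$ set
\[
\epsilon_n=\max\{n^{-2},(en/\gamma)^{1/2}\},\qquad x_n=\log(\epsilon_n^2\gamma/n)\ge\max\{1,\ \log\gamma-5\log n\}.
\]
A change of measure, Lemma \ref{lem:nu}, and Lemma \ref{lem:perm} with Markov's inequality yield
\begin{equation}\label{eq:power}
{\bf Q}(\tilde T\le n)\le\Prob_\delta\Big(L_n>\frac{e^{x_n}}{\epsilon_n}\Big)+\frac{e^{x_n}}{\epsilon_n}\cdot\frac n\gamma\le\Prob_\delta(\Phi_n\ge x_n)+2\epsilon_n .
\end{equation}

Now let $t\ge n+q\lceil\log_2n\rceil$, so that $\kappa(t-n)\ge9\log n$. For $k\in A_n$ we have $Y_{k,t}\ge Y_{k,n}\Lambda_k(n,t]$. By (\ref{eq:amgm}) and (\ref{eq:basic}), Lemma \ref{lem:amp} applies with $V_k=Y_{k,t}$, $\zeta_k=1/\Lambda_k(n,t]$, $a=2\kappa(t-n)$ and $\lambda=2\log n$. Using (\ref{eq:vhalf}), we see that outside an event of probability $n^{-2}$, the inequality $\Phi_n\ge x_n$ implies
\[
\Phi_t\ge x_n+\kappa(t-n)-4\log n\ge\log\gamma .
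\]
Together with (\ref{eq:power}), this gives
\begin{equation}\label{eq:compare}
\Prob_\delta(\Phi_t<\log\gamma)\le{\bf Q}(\tilde T>n)+3\epsilon_n .
\end{equation}

For each $1\le t<H$, use (\ref{eq:compare}) with the largest admissible $n$. A power of two is used at most $q+1$ times, and any other $n$ at most once. For $t\ge H$ use (\ref{eq:tail}). With (\ref{eq:dyadic}) we obtain
\[
\Inf\le D+q\{1+\log_2(1+D)\}+3(q+1)\sum_{n<H}\epsilon_n+C .
\]
The assumption $\log K\le\gamma^{1/3}$ gives $H\le C\gamma^{1/3}$, so $\sum_{n<H}\epsilon_n\le2+CH^{3/2}\gamma^{-1/2}\le C$. Thus $\Inf\le D+C\log(2D)$. If $D\le\Inf$, it follows that $D\ge\Inf-C\log(2\Inf)$, and if $D>\Inf$ this inequality is trivial. Take the infimum over $T$. \QED

\noindent{\bf Proof of Theorem \ref{thm:upper}.}
We start with part (i). We have $W^{(u)}_{k,t}=\max_{0\le j\le t}\{Z_k(t-j,t]-j/u\}$, and hence
\[
\E^{(\infty)}\exp(W^{(u)}_{k,t})\le\sum_{j\ge0}e^{-j/u}\le2u .
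\]
The factor $B_k$ is independent of $(U_k,R_k)$ and has pre-change mean at most one. Therefore $\E^{(\infty)}V_k\le\mu_k+\tau/(dK_c)$. Since $\sum_k1/(dK_c)=1$ and the streams are independent,
\[
\E^{(\infty)}\exp G_t(u,\tau)\le e^{-\tau}(u+1)^{-2}.
\]
The sum of these bounds over $(u,\tau)$ is at most $(\pi^2/6-1)/(e-1)<1/2$. So $\Prob^{(\infty)}(N\le t)\le t/(2\gamma)$, and
\[
\E^{(\infty)}N\ge\sum_{t\ge0}\Big(1-\frac t{2\gamma}\Big)^+\ge\gamma .
\]
The maximal inequality gives $\Prob^{(\infty)}(W_{k,t}\ge b)\le e^{-b}=\eta$, which completes part (i).

For part (ii), fix $\nu$, $\delta$ and an arbitrary history before time $\nu$. Renumber time so that $\nu$ becomes $1$, and let all probabilities be conditional on that history. Fix $1\le n\le H$, and let $u$ be the smallest element of $\mathcal U$ with $u\ge n$. Then $w=\min(n,w_0)$ and $r=r_u=r_n$. Put $\Omega=\E_\delta v\le K$, and let $\tau$ be the smallest power of two with $\tau\ge\Omega$. Then $\tau\in\mathcal T$ and $\tau\le2\Omega+1$. The main task is to prove that
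\begin{equation}\label{eq:key}
\Prob\big(G_{n+r_n}(u,\tau)<\log\gamma\big)\le\Prob_\delta(\Phi_n<\log\gamma)+\frac1{4n^2}.
\end{equation}
In Steps 1--4, the local statistics are evaluated at $t=n+r$ for this $(u,\tau)$, and $\lambda=\log(12u^2)$.

\medskip
\emph{Step 1: the weights dominate the true proportions.}
Let $p_{c,j}$ be the fraction of sensors in class $c$ with $\delta_l=n-j$, and let $p_c=\sum_{j=1}^np_{c,j}$. Then $Y_k=e\sum_{j=1}^np_{c,j}\Lambda_k(n-j,n]$, which is the same function of a sensor's own data for all sensors of the class. Changing measure in each affected stream gives, for any $k\in\mathcal K_c$,
\[
\tau\ge\sum_{l\in A_n\cap\mathcal K_c}\E_\delta v_l=\frac{K_c}e\,\E^{(\infty)}\psi(Y_k)\ge K_c\,\E^{(\infty)}\psi(Y_k/e).
\]
Keeping one term of $Y_k/e$ and comparing with (\ref{eq:theta}), we get
\begin{equation}\label{eq:dom}
\theta_{c,j}(\tau)\ge p_{c,j}.
\end{equation}
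On $[0,1]$ we have $\psi(x)\ge x^2/2$. Jensen's inequality, applied to the preceding display and to (\ref{eq:theta}), shows that $p_c$ and all the $\theta_{c,j}(\tau)$ are at most $(2\tau/K_c)^{1/2}$. Hence $\mu_k\le d^{-1}(2\tau/K_c)^{1/2}$, and
\begin{equation}\label{eq:mu}
\sum_{k\in A_n}\mu_k\le\sum_{c=1}^dK_cp_c\,d^{-1}(2\tau/K_c)^{1/2}\le2\tau .
\end{equation}

Call a stream $l$ \emph{old} if $n-\delta_l>w$. This can happen only when $w=w_0$, and then (\ref{eq:basic}) gives
\[
\E_\delta(1-v_l)\le\tfrac12\E_\delta Y_l^{-1/2}\le\tfrac12K^{1/2}e^{-\kappa w_0}\le\tfrac12 .
\]
So there are at most $2\Omega\le2\tau$ old streams. Split $Y_k=Y_k'+Y_k''$ into the terms with $j\le w$ and those with $j>w$. By (\ref{eq:dom}), $U_k\ge Y'_k/(edw)$. Because $n\le u$,
\[
Y''_k\le\frac{2e\tau}{K_c}\max_{j\le n}\Lambda_k(n-j,n]\le\frac{2e^2\tau}{K_c}\exp(W^{(u)}_{k,n})=4e^2du\,R_k ,
\]
whatever the history. Consequently
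\begin{equation}\label{eq:UR}
U_k\ge\frac{Y'_k}{30du},\qquad R_k\ge\frac{Y''_k}{30du}.
\end{equation}

\medskip
\emph{Step 2: the streams outside $A_n$.}
The law of $\ell_{k,t}$ under $g_c$ is stochastically larger than its law under $f_c$, since the density of the former with respect to the latter is the increasing function $e^x$. The statistic $V'_k$ is a nondecreasing function of $\ell_{k,n-w+1},\ldots,\ell_{k,n+r}$, and it does not involve the history because $w\le n$. Thus, whether or not stream $k$ changes after time $n$,
\[
\E_\delta\frac1{1+V'_k}\le\E^{(\infty)}\frac1{1+V'_k}=1-\mu_k+\E^{(\infty)}\psi(V'_k).
\]
We have $\psi(Bx)\le(1+B^2)\psi(x)$ for $B,x\ge0$, and $\E^{(\infty)}B_k^2=1$. By convexity and (\ref{eq:theta}),
\[
\E^{(\infty)}\psi(V'_k)\le2\,\E^{(\infty)}\psi(U_k)\le\frac{2\tau}{dK_c}.
\]
Hence $\prod_{k\notin A_n}e^{\mu_k}/(1+V'_k)$ has mean at most $e^{2\tau}$. Since $V_k\ge V_k'$, with probability at least $1-e^{-\lambda}$,
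\begin{equation}\label{eq:null}
\sum_{k\notin A_n}\{\log(1+V_k)-\mu_k\}\ge-2\tau-\lambda .
\end{equation}

\medskip
\emph{Step 3: the streams in $A_n$.}
Let $k\in A_n$, $\xi=B_k/(30du)$ and $\Gamma=e/(\eta B_k^2)$. Without the indicators in (\ref{eq:V}), relation (\ref{eq:UR}) would give $V_k\ge\xi Y_k$. If $M_k<b$, then $\Lambda_k(n-j,n]B_k^2<1/\eta$ for $0\le j\le w$. If $W_{k,n+r}<b$, the same holds for $0\le j\le n$. So the part of $Y_k$ lost to censoring is at most $\Gamma$, and nothing is lost unless $\Gamma>e$. There are two cases.
\begin{itemize}
\item If $\Gamma\le e$ or $Y_k\ge2\Gamma$, then $V_k\ge\xi Y_k/2$. By (\ref{eq:amgm}), $(1+Y_k)/(1+V_k)\le(2/\xi)^{v_k}$.
\item Otherwise $1+Y_k\le3\Gamma$. The inequality $\log(1+Y_k)\le Y_k$ is equivalent to $1+Y_k\le\{e(1+Y_k)\}^{v_k}$. So $(1+Y_k)/(1+V_k)\le(3e\Gamma)^{v_k}$.
\end{itemize}
In both cases $(1+Y_k)/(1+V_k)\le\zeta_k^{v_k}$, where
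\[
\zeta_k=\max\Big\{\frac{60du}{B_k},\ \frac{25}{\eta B_k^2}\Big\}.
\]
This variable depends only on the post-change observations of stream $k$ in $(n,n+r]$. By (\ref{eq:basic}), $\E_\delta B_k^{-1}\le e^{-\kappa r}$, so
\[
\E_\delta\zeta_k^{1/2}\le(60du)^{1/2}e^{-\kappa r/2}+5\eta^{-1/2}e^{-\kappa r}\le13(du/\eta)^{1/2}e^{-\kappa r/2}.
\]
Lemma \ref{lem:amp} therefore applies with $a=\kappa r-\log(169du/\eta)$, and (\ref{eq:r}) gives $a\ge174+114\log u$. With probability at least $1-e^{-\lambda}$,
\begin{equation}\label{eq:signal}
\sum_{k\in A_n}\log(1+V_k)\ge\Phi_n+av-2\lambda .
\end{equation}

\medskip
\emph{Step 4: proof of (\ref{eq:key}).}
The $v_k$ are independent, and $e^{-x}\le1-x/2$ on $[0,1]$, so $\E_\delta e^{-v}\le e^{-\Omega/2}$. With probability at least $1-e^{-\lambda}$ we thus have $\Omega\le2v+2\lambda$, and so
\begin{equation}\label{eq:tau}
\tau\le4v+4\lambda+1 .
\end{equation}
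Relations (\ref{eq:null}), (\ref{eq:signal}) and (\ref{eq:tau}) all hold outside an event of probability $3e^{-\lambda}\le1/(4n^2)$. When they hold, (\ref{eq:G}) and (\ref{eq:mu}) give
\begin{align*}
G_{n+r}(u,\tau)&\ge\Phi_n+av-6\tau-3\lambda-2\log(u+1)\\
&\ge\Phi_n+(a-24)v-\{27\lambda+6+2\log(u+1)\}.
\end{align*}
The expression in braces is at most $75+56\log u$. If $\Phi_n\ge\log\gamma$, then $v\ge1/2$ by (\ref{eq:vhalf}), and $(a-24)v\ge75+57\log u$. In that case $G_{n+r}(u,\tau)\ge\Phi_n\ge\log\gamma$, which proves (\ref{eq:key}).

\medskip
\emph{Step 5: summation.}
Let $\tilde N$ denote the delay $(N-\nu+1)^+$, and let $t_0=H+r_H$. By (\ref{eq:key}) and (\ref{eq:tail}), the alarm condition fails at time $t_0$ with probability at most
\[
\omega=\tfrac14\big(e^{-\kappa H/2}+H^{-2}\big)\le\tfrac12 .
\]
This holds for every history and every element of $\Delta$. The observations after time $jt_0$ are those of a change with lags $(\delta_k-jt_0)^+$, which again form an element of $\Delta$. Hence $\Prob(\tilde N>jt_0)\le\omega^j$. In particular $\E\tilde N<\infty$, and
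\[
\sum_{t\ge t_0}\Prob(\tilde N>t)\le2\omega t_0\le r_1+C .
\]
An integer $0\le t<t_0$ is either at most $r_1$, or equal to $n+r_n$ for some $n<H$, or one of the $q$ integers that follow $n+r_n$ when $n$ is a power of two. For the second kind we use (\ref{eq:key}). For the third we use $\Prob(\tilde N>t)\le\Prob(\tilde N>n)$ and (\ref{eq:dyadic}). Altogether,
\[
\E\tilde N\le\Inf+2r_1+C+q\log_2(1+\E\tilde N).
\]
Since $q\log_2(1+x)\le x/2+C$, we first get $\E\tilde N\le2\Inf+4r_1+C$. Insert this bound into the logarithm and use $r_1\le C\log(2d/\eta)$. This gives $\E\tilde N\le\Inf+C\log(2d\,\Inf/\eta)$ for every $\nu$ and every history, which is part (ii). \QED

\noindent{\bf Proof of Theorem \ref{thm:explicit}.}
Write $n^*=n^*_\delta$, $s=|A|$ and $m=\max_{k\in A}\delta_k\le(1-\varepsilon)n^*$. Sums over $k$ run over $A$, and $J\ge2\kappa s$. For $n\ge m$ let $S_n=\sum_kZ_k(\delta_k,n]$, and put $x_0=\log\gamma+\sum_k\beta_k$. Then
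\[
x_0-\E_\delta S_n=J(n^*-n),\qquad{\rm Var}_\delta(S_n)\le s\sigma^2n .
\]

We first estimate the passage time $t_x=\inf\{n\ge m:S_n\ge x\}$ for $x\ge x_0$. Lorden \cite{lorden70} proved that a random walk whose i.i.d.\ steps $\chi$ have positive mean overshoots any nonnegative level by at most $\E(\chi^+)^2/\E\chi$ in expectation. Together with Wald's identity, this gives
\[
\E_\delta(t_x-m\mid S_m)\le\frac{(x-S_m)^+}J+\frac{s^2\sigma^2}{J^2}.
\]
The inequality $(y-z)^+\le y^2/(4z)$, valid for $z>0$, gives $\E_\delta(S_m-x)^+\le s\sigma^2m/(4J\varepsilon n^*)\le C$. Since $(x-S_m)^+=x-S_m+(S_m-x)^+$, we obtain
\begin{equation}\label{eq:renewal}
\E_\delta t_x\le n^*+(x-x_0)/J+C .
\end{equation}

For the upper bound on $\Inf$, let $s_{(k)}$ be the number of sensors with the same class and lag as $k$. For $n>m$ we have $Y_{k,n}\ge(s_{(k)}/K_c)\Lambda_k(\delta_k,n]$. The entropy of a distribution on $m+1$ points is at most $\log(m+1)$, so $\sum_k\log(|A\cap\mathcal K_c|/s_{(k)})\le s\log(m+1)$. Therefore
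\[
\Phi_n\ge S_n-\sum_k\beta_k-s\log(m+1)\qquad(n>m).
\]
Take $x=x_0+s\log(m+1)$. For $n>t_x$, the event $\Phi_n<\log\gamma$ forces $S_n<S_{t_x}$. By the strong Markov property and (\ref{eq:basic}), the expected number of such $n$ is at most $\sum_{j\ge1}e^{-\kappa j}$. So (\ref{eq:renewal}) yields $\Inf\le\E_\delta t_x+C\le n^*+C\log(2+n^*)$.

For the lower bound we may assume $n^*\ge4/\varepsilon$. Let $m'=\lceil(1-\varepsilon/2)n^*\rceil$, so that $m<m'\le(1-\varepsilon/4)n^*$. Define
\[
\Gamma_k=2+\max_{0\le j\le m}\{Z_k(j,m]-Z_k(\delta_k,m]\}+\sup_{n\ge m'}\{-Z_k(m',n]\}+\big(\beta_k-Z_k(\delta_k,m']\big)^+ .
\]
For $n\ge m'$ we have $Y_{k,n}\le e^{1-\beta_k}\max_{j\le m}\Lambda_k(j,n]$. Using $\log(1+e^y)\le1+y+(-y)^+$, we get
\begin{equation}\label{eq:PhiUp}
\Phi_n\le S_n-\sum_k\beta_k+\sum_k\Gamma_k\qquad(n\ge m').
\end{equation}
By the maximal inequalities, the maximum and the supremum in $\Gamma_k$ exceed $x$ with probabilities at most $2e^{-x}$ and $e^{-x}$. By (\ref{eq:cond}), $Z_k(\delta_k,m']-\beta_k$ has mean at least $\kappa\varepsilon n^*$, and its variance is at most $\sigma^2n^*$. Hence $\E_\delta\Gamma_k\le C$ and $\E_\delta\Gamma_k^2\le Cn^*$.

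The process $\Phi_n$ is a square integrable submartingale under $\Prob_\delta$. Indeed, $\log(1+Y_{k,n})\le2+\sum_{t\le n}\ell_{k,t}^+$ gives the integrability. Also $\Phi_{n+1}\ge\sum_{k\in A_n}\log(1+Y_{k,n}e^{\ell_{k,n+1}})$, where each term is convex and increasing in $\ell_{k,n+1}$, a variable with positive mean.

Let $\rho=\inf\{n:\Phi_n\ge\log\gamma\}$ and $\rho'=\max(\rho,m')$. Then $\E_\delta\rho\le\Inf<\infty$. Optional sampling on $\{\rho<m'\}$, relation (\ref{eq:PhiUp}) and Wald's identity give
\[
\log\gamma\le\E_\delta\Phi_{\rho'}\le J\,\E_\delta\rho'-\sum_k(I_k\delta_k+\beta_k)+Cs .
\]
Thus $\E_\delta\rho'\ge n^*-C$. Next put $z=\E_\delta S_{m'}-\sum_k\beta_k=\log\gamma-J(n^*-m')$. Doob's inequality for the submartingale $\{(\Phi_n-z)^+\}^2$, with (\ref{eq:PhiUp}), gives
\[
\Prob_\delta(\rho\le m')\le\frac{\E_\delta\big(|S_{m'}-\E_\delta S_{m'}|+\sum_k\Gamma_k\big)^2}{(J\varepsilon n^*/4)^2}\le\frac C{n^*}.
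\]
Consequently $\Inf\ge\E_\delta\rho\ge\E_\delta\rho'-m'\,\Prob_\delta(\rho\le m')\ge n^*-C$. The last assertion of the theorem now follows from Theorems \ref{thm:lower} and \ref{thm:upper} and the first inequality in (\ref{eq:main}). \QED

\noindent{\bf Proof of Theorem \ref{thm:necessary}.}
Here constants may depend on $K$ and the two densities. Put $\lambda=\log\gamma$ and $m=\lfloor\lambda/(2KI)\rfloor$, and let
\[
\mathcal D=\{0\}\times\{0,\ldots,m-1\}^{K-1}.
\]
For $\delta\in\mathcal D$ we have $\beta_k=0$ and $n^*_\delta=(\lambda+I\sum_k\delta_k)/(KI)\ge2m$. So (\ref{eq:cond}) holds with $\varepsilon=1/2$. Write $S^\delta_n=\sum_kZ_k(\delta_k,n]$.

We first bound the oracle's delay. Let $L^{(\nu)}_t$ be the likelihood ratio at time $t$ for a change at $\nu$, averaged over the permutations of $\delta$. Consider the Shiryaev--Roberts rule that stops when $\sum_{\nu\le t}L^{(\nu)}_t\ge\gamma$. This sum minus $t$ is a mean-zero martingale under $\Prob^{(\infty)}$, so the rule satisfies (\ref{eq:arl}). It stops no later than the time at which the likelihood ratio of the true configuration reaches $K!\,\gamma$. By (\ref{eq:renewal}),
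\begin{equation}\label{eq:orup}
D^*_\delta\le n^*_\delta+C\le C\lambda\qquad(\delta\in\mathcal D).
\end{equation}

Now let $T$ satisfy (\ref{eq:arl}). Define $\nu$, $\tilde T$ and $\Prob'$, and renumber time, as in the proof of Theorem \ref{thm:lower}. Under ${\bf Q}$, let $\delta$ be uniform on $\mathcal D$ and let the data follow $\Prob^{(\nu)}_\delta(\cdot\mid T\ge\nu)$. We may assume $\E_{\bf Q}\tilde T<\infty$. For $n\ge m$ and any $\delta\in\mathcal D$, the likelihood ratio of the data with respect to $\Prob'$ can be written as
\[
\bar L_n=m^{1-K}e^{S^\delta_n}\,\Xi^\delta,\qquad
\Xi^\delta=\prod_{k=2}^K\sum_{j=0}^{m-1}\exp\{Z_k(j,m]-Z_k(\delta_k,m]\}\ge1 .
\]
Under $\Prob_\delta$, the square root of the $j$th summand has mean at most $e^{-\kappa|j-\delta_k|}$, by (\ref{eq:kappa}). Hence $\E_\delta(\Xi^\delta)^{1/2}\le C$ and $\E_\delta\log\Xi^\delta\le C$. With $T'=\max(\tilde T,m)$, Wald's identity gives
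\begin{equation}\label{eq:KLup}
\E_{\bf Q}\log\bar L_{T'}\le KI\,\E_{\bf Q}T'-I\,\E_{\bf Q}\sum_k\delta_k-(K-1)\log m+C .
\end{equation}

In the other direction, $\Prob'(\tilde T\le n)\le n/\gamma$ and summation by parts give
\[
\E_{\bf Q}\big(e^{-\tilde T/\lambda}/\bar L_{T'}\big)\le\E_{\Prob'}e^{-\tilde T/\lambda}\le\frac1\gamma\sum_{n\ge1}e^{-n/\lambda}\le\frac\lambda\gamma .
\]
By Jensen's inequality,
\begin{equation}\label{eq:KLlow}
\E_{\bf Q}\log\bar L_{T'}\ge\lambda-\log\lambda-\lambda^{-1}\E_{\bf Q}\tilde T .
\end{equation}

It remains to replace $T'$ by $\tilde T$. Since $\E_\delta S^\delta_m\le\lambda/2$, a change of measure and the inequalities of Chebyshev and Markov give
\[
{\bf Q}(\tilde T\le m)\le\gamma^{3/4}\,\frac m\gamma+{\bf Q}(S^\delta_m>5\lambda/8)+{\bf Q}(\Xi^\delta>\gamma^{1/8})\le\frac C\lambda .
\]
So $\E_{\bf Q}T'\le\E_{\bf Q}\tilde T+C$. Combining this with (\ref{eq:KLup}), (\ref{eq:KLlow}) and $\log m\ge\log\lambda-C$, we find
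\[
(KI+\lambda^{-1})\,\E_{\bf Q}\tilde T\ge KI\,\E_{\bf Q}n^*_\delta+(K-2)\log\lambda-C .
\]
The right-hand side is $O(\lambda)$, and therefore
\[
\frac1{|\mathcal D|}\sum_{\delta\in\mathcal D}\overline\E_\delta(T)\ge\E_{\bf Q}\tilde T\ge\frac1{|\mathcal D|}\sum_{\delta\in\mathcal D}n^*_\delta+\frac{K-2}{KI}\log\lambda-C .
\]
By (\ref{eq:orup}), some $\delta\in\mathcal D$ has the two stated properties. \QED

\end{document}
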